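\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\VR}{\mathcal{V}_{\mathsf R}}
\newcommand{\VB}{\mathcal{V}_{\mathsf B}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Clip}{\operatorname{Clip}}
\newcommand{\algo}{\textsc{ClippedGossip}}

\title{A short convergence proof for ClippedGossip\\ via momentum splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Karimireddy and Jaggi showed that \algo{} with local momentum reaches an $\cO(\delta_{\max}\zeta^2/\gamma^2)$ neighborhood of stationarity in spite of Byzantine workers. We give a short, self-contained proof of this theorem with all of its rate terms. After splitting each momentum into signal, drift and noise, we bound the disagreement between workers by one induction that uses the triangle inequality. The average model then follows a heavy-ball iteration with additive errors, which a deterministic inequality controls. The proof needs no Lyapunov function and solves no system of inequalities. It allows a larger Byzantine weight than the original proof and bounds the consensus distance at every iterate.
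\end{abstract}

\section{Introduction}
\begin{flushright}
``\emph{Simplex sigillum veri}''.
\end{flushright}

In decentralized training, each worker holds its own data and exchanges models with its neighbors in a graph. Some neighbors may be \emph{Byzantine}: they see the whole system and send whatever they like. \citet{he2022} defend against them by clipping every received model around the worker's own. Their main result (Theorem~3, stated in full as Theorem~$3'$ in their appendix) is a non-convex convergence rate in terms of the spectral gap $\gamma$, the Byzantine weight $\delta_{\max}$, the noise $\sigma$ and the heterogeneity $\zeta$.

Their proof is long for three reasons: 1) the consensus recursion contains the gradient norm, while the descent inequality contains the consensus distance; 2) noise and bias are kept together in four different momentum errors; 3) the recursions are for squared norms, so Young parameters have to be carried along and optimized. It ends by solving six coupled inequalities in seven time averages.

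We remove this coupling. Our contributions are the following.
\begin{itemize}
\item We bound the consensus distance by a single induction on unsquared norms. Neither the objective value nor the gradient norm enters it (Lemma~\ref{lem:consensus}).
\item We reduce the optimization part to a deterministic fact about one heavy-ball sequence, in which there is no graph, probability or attacker (Lemma~\ref{lem:descent}).
\item Substituting the first bound into the second gives the full rate under weaker numerical conditions (Theorem~\ref{thm:main}). The original statement can be read in several ways, and we also determine which readings are valid.
\end{itemize}
The whole proof is in \S\ref{sec:analysis}, and it uses no lemma from earlier work.

\section{Related work}

Apart from \citet{he2022}, the closest analysis is that of \citet{farhadkhani2023}. They bound the coupled drifts of models and momenta uniformly in time and then construct a Lyapunov function. The plan of bounding disagreement before studying descent is theirs. Their theorem is for all-to-all communication, and its error floor contains a multiple of $a\zeta^2/(1-a)^2$, where $a$ is the contraction factor of the mixing step. On a sparse graph such a term persists without attackers, so it does not give the result proved here. \citet{gaucher2025} analyze one step of robust gossip more sharply. In our notation they tolerate $\delta_{\max}=\cO(\gamma)$ when the mixing matrix is positive semidefinite. For optimization they invoke the analysis of Farhadkhani et al. \citet{wu2023} treat general aggregators without momentum, and their error floor includes the noise variance.

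With a trusted server, clipping and worker momentum were combined by \citet{karimireddy2021}; see \citet{ruan2026} for a recent Lyapunov analysis of robust momentum methods.

Our tools are known. Separating the noise in a momentum from its lag, and bounding the parts by the triangle inequality, follows \citet{cutkosky2020}. Paying for the lag with the negative term of the descent inequality is a standard step, which He et al.\ also use. \citet{gurbuzbalaban2021} view a network average as a perturbed heavy-ball method in the context of sampling. The clipping estimate is that of He et al.\ with a smaller constant, and the step size is tuned as in \citet{koloskova2020}. What we add is one splitting of the momentum that serves both consensus and descent, and the short proof that results.

\section{Setup}

\subsection{Decentralized threat model}
The workers are the nodes of an undirected graph. They are divided into $N$ regular workers $\VR$ and Byzantine workers $\VB$. A Byzantine worker may send a different vector to each neighbor. These vectors may depend on everything that has happened so far, including the samples of the current round.

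\begin{assumption}[Connectivity]\label{a:conn}
The subgraph induced by $\VR$ is connected.
\end{assumption}
\begin{assumption}[Mixing weights]
Each $i\in\VR$ has weights $W_{ij}\ge0$ with $\sum_jW_{ij}=1$, positive exactly on $i$ and its neighbors. Moreover $W_{ij}=W_{ji}$ for $i,j\in\VR$.
\end{assumption}

Put $\delta_i=\sum_{j\in\VB}W_{ij}$, and write $\delta$ for $\delta_{\max}=\max_{i\in\VR}\delta_i$. The matrix $\Wt=(W_{ij})_{i,j\in\VR}+\operatorname{diag}(\delta_i)$ is symmetric and doubly stochastic. Let $1-\gamma$ be its operator norm on vectors with sum zero. Since $\Wt$ is irreducible with positive diagonal, $\gamma\in(0,1]$.

We write $|\cdot|$ for the Euclidean norm. For a family $u=(u_i)_{i\in\VR}$ of random vectors, let
\[
\bar u=\frac1N\sum_{i\in\VR}u_i,\qquad (Pu)_i=u_i-\bar u,\qquad \|u\|=\Big(\frac1N\sum_{i\in\VR}\E|u_i|^2\Big)^{1/2}.
\]
A single vector is treated as a constant family. Then $\|u\|^2=\|\bar u\|^2+\|Pu\|^2$, and $\|Pu\|^2$ is the expected \emph{consensus distance}. The matrix $\Wt$ preserves averages and satisfies $\|P\Wt u\|\le(1-\gamma)\|Pu\|$.

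\subsection{Optimization assumptions}
The objective is $f=\frac1N\sum_{i\in\VR}f_i$ on $\R^d$. All regular workers start at $x^0$, and $r_0>0$ is an upper bound on $f(x^0)-\inf f$. In round $t$, worker $i$ computes a stochastic gradient $g_i^t$ at its model $x_i^t$.

\begin{assumption}[Bounded noise and heterogeneity]\label{a:noise}
Given the earlier rounds, the errors $\xi_i^t=g_i^t-\nabla f_i(x_i^t)$, $i\in\VR$, are independent, have mean zero and have second moment at most $\sigma^2$. For all $x$, $\frac1N\sum_{i\in\VR}|\nabla f_i(x)-\nabla f(x)|^2\le\zeta^2$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\section{Robust Decentralized Consensus}

Let the regular workers hold $y=(y_i)_{i\in\VR}$, and let $y_{j\to i}$ be the vector that $i$ receives from $j$. Thus $y_{j\to i}=y_j$ when $j$ is regular. Let $\Clip(z,\tau)$ be the projection of $z$ onto the ball of radius $\tau$ about the origin. One step of \algo{} is
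\begin{equation}\label{eq:cg}
x_i^+=y_i+\sum_jW_{ij}\Clip(y_{j\to i}-y_i,\tau_i),\qquad
\tau_i=\sqrt{S_i/\delta_i},\qquad S_i=\sum_{j\in\VR}W_{ij}|y_j-y_i|^2,
\end{equation}
with $\tau_i=\infty$ if $\delta_i=0$. It equals a gossip step among the regular workers, up to a small relative error.

\begin{theorem}\label{thm:clip}
For any Byzantine messages, the error $e=x^+-\Wt y$ satisfies $\|e\|\le\frac52\sqrt\delta\,\|Py\|$. Consequently $\|Px^+\|\le(1-\gamma+\frac52\sqrt\delta)\|Py\|$.
\end{theorem}

This is the only property of the aggregator that the proof of the main theorem uses.

\section{Robust Decentralized Optimization}\label{sec:opt}

In round $t=0,1,\dots$, each regular worker computes
\begin{equation}\label{eq:alg}
m_i^{t+1}=(1-\alpha)m_i^t+\alpha g_i^t,\qquad y_i^t=x_i^t-\eta m_i^{t+1},
\end{equation}
and $x^{t+1}$ is the result of applying \eqref{eq:cg} to $y^t$. We allow three initial momenta. If $m_i^0=0$ for all $i$, or $m_i^0=\nabla f_i(x^0)$ for all $i$, set $\theta=0$. If $m^0$ is $g^0$ or an independent copy of it, set $\theta=1$.

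\begin{theorem}[Main theorem]\label{thm:main}
Assume \ref{a:conn}--\ref{a:smooth} and $\delta\le\gamma^2/100$. Let $0<\eta\le\gamma/(20L)$ and $\alpha=3\eta L$, and put
\[
\sigma_t^2=\big(\alpha+2\theta(1-\tfrac\alpha2)^t\big)\sigma^2,\qquad
s^2=\Big(\alpha+\frac{4\theta}{\alpha(T+1)}\Big)\sigma^2 .
\]
Then for every attack and every $T\ge0$,
\begin{align}
\frac1{T+1}\sum_{t=0}^T\E|\nabla f(\bar x^t)|^2
&\le\frac{3r_0}{\eta(T+1)}+\frac{3s^2}{N}+\frac{240(\eta^2L^2+10\delta)}{\gamma^2}(\zeta^2+s^2),\label{eq:main}\\
\|Px^T\|^2&\le\frac{25\eta^2}{4\gamma^2}(\zeta^2+\sigma_T^2).\label{eq:cons}
\end{align}
Let $\kappa=\frac1N+\frac{\delta}{\gamma^2}$ and $u=\frac{Lr_0+\theta\sigma^2}{T+1}$, and choose (reading division by zero as $\infty$)
\begin{equation}\label{eq:eta}
\eta L=\min\Big\{\Big(\frac{u}{\kappa\sigma^2}\Big)^{1/2},\ \Big(\frac{\gamma^2u}{\zeta^2}\Big)^{1/3},\ \Big(\frac{\gamma^2u}{\sigma^2}\Big)^{1/4},\ \frac{\gamma}{20}\Big\}.
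\end{equation}
Then, with an absolute implied constant,
\begin{equation}\label{eq:rate}
\frac1{T+1}\sum_{t=0}^T\E|\nabla f(\bar x^t)|^2
=\cO\Big(\frac{\delta\zeta^2}{\gamma^2}+(\kappa\sigma^2u)^{1/2}+\Big(\frac{\zeta u}{\gamma}\Big)^{2/3}+\Big(\frac{\sigma}{\gamma}\Big)^{1/2}u^{3/4}+\frac u\gamma\Big).
\end{equation}
If $\sigma>0$ and $T\to\infty$ with the other parameters fixed, then $\|Px^T\|^2=\cO\big(\frac{\zeta^2}{\gamma^2(T+1)}\big)+\cO(T^{-3/2})$.
\end{theorem}

By \eqref{eq:rate}, accuracy $\cO(\delta\zeta^2/\gamma^2)+\varepsilon$ is reached after
\[
(Lr_0+\theta\sigma^2)\cdot\cO\Big(\frac{\sigma^2}{\varepsilon^2}\Big(\frac1N+\frac{\delta}{\gamma^2}\Big)+\frac{\zeta}{\gamma\varepsilon^{3/2}}+\frac{\sigma^{2/3}}{\gamma^{2/3}\varepsilon^{4/3}}+\frac1{\gamma\varepsilon}\Big)
\]
rounds. Table~\ref{tab:cmp} sets the two analyses side by side.

\begin{table}[ht]
\centering
\caption{Conditions and structure of the two proofs.}\label{tab:cmp}
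\smallskip
\begin{tabular}{lll}
\toprule
 & \citet{he2022} & This work\\
\midrule
Byzantine weight & $\delta\le\gamma^2/10240$ & $\delta\le\gamma^2/100$\\
Step size & $\eta\le\gamma/(40L)$ & $\eta\le\gamma/(20L)$\\
Consensus bound proved for & the time average & every iterate\\
Consensus and descent & solved jointly & proved separately\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The rate.}
For $\theta=0$, inequality \eqref{eq:main} implies the last inequality of He et al.\ before they tune the step size, term by term and with its constants. The five terms of \eqref{eq:rate} are those of their Theorem~$3'$, up to absolute constants. Their consensus bound is ours with the $\cO(T^{-3/2})$ term dropped, as it is in their proof. Their main text prints the leading complexity as $\frac{\sigma^2}{n\varepsilon^2}(\frac1n+\delta)$, where $n$ is the number of workers. Compared with Theorem~$3'$, this has an extra factor $1/n$, which also disagrees with their Table~1, and it omits the factor $\gamma^{-2}$ on $\delta$. We follow Theorem~$3'$, which is the statement their proof addresses.

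\paragraph{The clipping radius.}
He et al.\ write $\E S_i$ in the radius without naming the conditioning. In \eqref{eq:cg} we use the realized value, as do \citet{gaucher2025}. If the expectation is over the samples of the current round, Theorem~\ref{thm:main} still holds, with $3\sigma$ in place of $\sigma$. If it is over the whole run, the consensus bound is false. Both claims are proved in \S\ref{sec:other}.

\paragraph{The initial momentum.}
The original proof takes the initial average momentum and its error to be zero, and the two starts with $\theta=0$ cover these conventions. The original pseudocode starts from one stochastic gradient, which is $\theta=1$. For that start the printed bound needs a correction: the term $\theta\sigma^2$ in $u$ cannot be deleted (\S\ref{sec:other}).

\section{Discussion}
A direction shared by all workers does not move them apart. The projection $P$ therefore removes the one part of the momentum that may be large, namely the running average of $\nabla f(\bar x^t)$. This part is exactly what drives the descent of the average model, and everything else can be bounded in advance. The same proof applies to any aggregator that satisfies Theorem~\ref{thm:clip}. As in the original theorem, the radii in \eqref{eq:cg} depend on which neighbors are regular; \citet{gaucher2025} give rules that avoid this.

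\appendix

\section{Analysis}\label{sec:analysis}

\subsection{Definitions and inequalities}
Assume the hypotheses of Theorem~\ref{thm:main}, so that $\alpha\le\frac3{20}\gamma$. Write $\beta=1-\alpha$ and $q=1-\frac\alpha2$. The momentum update is linear, so $m^t=h^t+w^t+\nu^t$, where
\begin{align*}
h_i^{t+1}&=\beta h_i^t+\alpha\nabla f_i(\bar x^t), & h^0&=\E m^0 &&\text{(signal)},\\
w_i^{t+1}&=\beta w_i^t+\alpha\big(\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)\big), & w^0&=0 &&\text{(drift)},\\
\nu_i^{t+1}&=\beta\nu_i^t+\alpha\xi_i^t, & \nu^0&=m^0-\E m^0 &&\text{(noise)}.
\end{align*}
Let $e^t=x^{t+1}-\Wt y^t$ and $p^t=\bar\nu^{t+1}+\bar w^{t+1}-\bar e^t/\eta$. Averaging over the regular workers gives a heavy-ball iteration with errors $p^t$:
\begin{equation}\label{eq:hb}
\bar h^{t+1}=\beta\bar h^t+\alpha\nabla f(\bar x^t),\qquad
\bar x^{t+1}=\bar x^t-\eta(\bar h^{t+1}+p^t),\qquad \bar h^0\in\{0,\nabla f(x^0)\}.
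\end{equation}
Finally, let $R_t=\frac{5\eta}{2\gamma}\sqrt{\zeta^2+\sigma_t^2}$. The definition of $\sigma_t$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:R}
qR_t\le R_{t+1}\le R_t,\qquad \eta\big(\zeta+\tfrac34\sigma_t\big)\le\tfrac\gamma2R_t .
\end{equation}

\subsection{Lemmas}
The first lemma is deterministic and holds for arbitrary errors $p^t$.

\begin{lemma}[Sufficient decrease]\label{lem:descent}
Every sequence satisfying \eqref{eq:hb} with $\bar x^0=x^0$ obeys
\[
\sum_{t=0}^T|\nabla f(\bar x^t)|^2\le\frac{3r_0}\eta+3\sum_{t=0}^T|p^t|^2 .
\]
\end{lemma}
\begin{proof}
Let $G^t=\nabla f(\bar x^t)$, let $v^t=\bar h^{t+1}+p^t$ be the step direction, and let $\ell^t=G^t-\bar h^{t+1}$ be the lag. Then $\ell^{t+1}=\beta(\ell^t+G^{t+1}-G^t)$ and $|G^{t+1}-G^t|\le\eta L|v^t|=\frac\alpha3|v^t|$. By convexity of the square,
\[
|\ell^{t+1}|^2\le\big(\beta|\ell^t|+\tfrac\alpha3|v^t|\big)^2\le\beta|\ell^t|^2+\tfrac\alpha9|v^t|^2 .
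\]
Also $|\ell^0|^2\le|G^0|^2\le2Lr_0$, because $f(x^0-G^0/L)\le f(x^0)-|G^0|^2/(2L)$. Summing over $0\le t\le T$ and dividing by $\alpha=3\eta L$ gives
\begin{equation}\label{eq:lag}
\sum_t|\ell^t|^2\le\frac{2r_0}{3\eta}+\frac19\sum_t|v^t|^2 .
\end{equation}
Smoothness gives $f(\bar x^{t+1})\le f(\bar x^t)-\eta\langle G^t,v^t\rangle+\frac{L\eta^2}2|v^t|^2$, and $2\langle G^t,v^t\rangle=|G^t|^2+|v^t|^2-|\ell^t-p^t|^2$. Hence
\[
\sum_t|G^t|^2+(1-\eta L)\sum_t|v^t|^2\le\frac{2r_0}\eta+\sum_t|\ell^t-p^t|^2
\le\frac{2r_0}\eta+\frac32\sum_t|\ell^t|^2+3\sum_t|p^t|^2 .
\]
Insert \eqref{eq:lag} and use $1-\eta L\ge\frac16$.
\end{proof}

It remains to bound $p^t$. The signal and the noise can be estimated without knowing where the iterates are.

\begin{lemma}[Signal and noise]\label{lem:noise}
For all $t\ge0$, $\|Ph^t\|\le\zeta$, $\|\nu^{t+1}\|\le\frac34\sigma_t$ and $\|\bar\nu^{t+1}\|\le\frac34\sigma_t/\sqrt N$.
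\end{lemma}
\begin{proof}
By \ref{a:noise}, $\|Ph^0\|\le\zeta$ and $\|Ph^{t+1}\|\le\beta\|Ph^t\|+\alpha\zeta$, which proves the first claim. For $t\ge1$, $\xi^t$ is orthogonal to $\nu^t$, so $\|\nu^{t+1}\|^2\le\beta^2\|\nu^t\|^2+\alpha^2\sigma^2$. Moreover $\|\nu^1\|\le\alpha\sigma$ if $\theta=0$, and $\|\nu^1\|\le\sigma$ if $\theta=1$. Thus
\[
\|\nu^{t+1}\|^2\le\Big(\theta\beta^{2t}+\frac{\alpha}{2-\alpha}\Big)\sigma^2\le\frac9{16}\sigma_t^2 .
\]
By independence across workers, the same argument applies to $\bar\nu$ with $\sigma^2/N$ in place of $\sigma^2$.
\end{proof}

Next we bound the error of one clipped step.

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
We compare \eqref{eq:cg} with $(\Wt y)_i=y_i+\sum_{j\in\VR}W_{ij}(y_j-y_i)$. If $\delta_i=0$ or $S_i=0$, then $e_i=0$. Otherwise, each clipped Byzantine difference has length at most $\tau_i$, and clipping moves a regular difference of length $a$ by $(a-\tau_i)_+\le a^2/(4\tau_i)$. Therefore
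\begin{equation}\label{eq:Z}
|e_i|\le Z_i:=\delta_i\tau_i+\sum_{j\in\VR}W_{ij}\big(|y_j-y_i|-\tau_i\big)_+\le\delta_i\tau_i+\frac{S_i}{4\tau_i}=\frac54\sqrt{\delta_iS_i}.
\end{equation}
Since $|y_j-y_i|^2\le2|y_j-\bar y|^2+2|y_i-\bar y|^2$ and $\Wt$ is doubly stochastic, $\frac1N\sum_i\E S_i\le4\|Py\|^2$. This gives the bound on $\|e\|$. The second claim follows from $\|Px^+\|\le\|P\Wt y\|+\|e\|$.
\end{proof}

\begin{lemma}[Consensus distance]\label{lem:consensus}
For all $t\ge0$, $\|Px^t\|\le R_t$, $\|w^t\|\le2LR_t$ and $\|e^t\|\le4\sqrt\delta\,R_t$.
\end{lemma}
\begin{proof}
We have $Px^0=w^0=0$. Suppose the first two bounds hold at time $t$. By smoothness and \eqref{eq:R},
\[
\|w^{t+1}\|\le\beta\|w^t\|+\alpha L\|Px^t\|\le2qLR_t\le2LR_{t+1}.
\]
By Lemma~\ref{lem:noise}, \eqref{eq:R} and $\eta L\le\gamma/20$,
\begin{equation}\label{eq:y}
\|Py^t\|\le\|Px^t\|+\eta\big(\zeta+2LR_t+\tfrac34\sigma_t\big)\le\|Px^t\|+\tfrac35\gamma R_t\le\big(1+\tfrac35\gamma\big)R_t .
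\end{equation}
Theorem~\ref{thm:clip} now gives $\|e^t\|\le4\sqrt\delta\,R_t$. Since $\frac52\sqrt\delta\le\frac\gamma4$, it also gives
\[
\|Px^{t+1}\|\le\big(1-\tfrac34\gamma\big)\big(1+\tfrac35\gamma\big)R_t\le\big(1-\tfrac3{20}\gamma\big)R_t\le qR_t\le R_{t+1}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound \eqref{eq:cons} is part of Lemma~\ref{lem:consensus}. By Cauchy--Schwarz with weights $\frac9{16}+\frac5{16}+\frac18=1$, and by Lemmas~\ref{lem:noise} and~\ref{lem:consensus},
\begin{equation}\label{eq:p}
\E|p^t|^2\le\frac{16}9\|\bar\nu^{t+1}\|^2+\frac{16}5\|w^{t+1}\|^2+\frac8{\eta^2}\|e^t\|^2
\le\frac{\sigma_t^2}N+\frac{80(\eta^2L^2+10\delta)}{\gamma^2}(\zeta^2+\sigma_t^2).
\end{equation}
The average of $\sigma_t^2$ over $0\le t\le T$ is at most $s^2$. Taking expectations in Lemma~\ref{lem:descent} proves \eqref{eq:main}.

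To tune the step size, put $\lambda=\eta L$. The coefficient of $s^2$ in \eqref{eq:main} is less than $28$, so the right side of \eqref{eq:main} is
\[
\cO\Big(\frac{\delta\zeta^2}{\gamma^2}+\frac u\lambda+\kappa\sigma^2\lambda+\frac{\zeta^2\lambda^2}{\gamma^2}+\frac{\sigma^2\lambda^3}{\gamma^2}\Big).
\]
Under \eqref{eq:eta}, each of the last three terms is at most $u/\lambda$. Evaluating $u/\lambda$ at the four entries of the minimum gives \eqref{eq:rate}. If $\sigma>0$ and $T\to\infty$, then $\eta$ and $\alpha$ are $\Theta(T^{-1/2})$, so $\sigma_T^2=\cO(T^{-1/2})$. The last claim then follows from \eqref{eq:cons}.
\end{proof}

\section{Other discussions}\label{sec:other}
The proof above does not use this section. Here we justify the comments of \S\ref{sec:opt} on the original statement and record one by-product.

\paragraph{Radii averaged over the current samples.}
Let $\E_t$ denote expectation given the history up to $x^t$ and $m^t$, and take $\tau_i=\sqrt{\E_tS_i/\delta_i}$. We show that Theorem~\ref{thm:main} holds with $3\sigma$ in place of $\sigma$.

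Set $Z_i=0$ when $\delta_i=0$. The two inequalities in \eqref{eq:Z} give $|e_i^t|\le Z_i$ and $\E_tZ_i\le\frac54\sqrt{\delta_i\E_tS_i}$, so $\|\E_tZ\|\le\frac52\sqrt\delta\,\|Py^t\|$. By the Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013}, a real function of independent vectors $Y_k$ that is $c_k$-Lipschitz in $Y_k$ has variance at most $\sum_kc_k^2\,\E|Y_k-\E Y_k|^2$. Conditionally, the $y_k^t$ are independent with variance at most $\eta^2\alpha^2\sigma^2$. Each $Z_i$ is $1$-Lipschitz in $y_i$ and $W_{ik}$-Lipschitz in $y_k$ for $k\ne i$, so $\bar Z$ is $\frac2N$-Lipschitz in each $y_k$. Hence
\[
\|e^t\|\le\tfrac52\sqrt\delta\,\|Py^t\|+\sqrt2\,\eta\alpha\sigma,\qquad
\|\bar e^t\|\le\tfrac52\sqrt\delta\,\|Py^t\|+2\eta\alpha\sigma/\sqrt N .
\]
Now define $\sigma_t$ and $R_t$ using $3\sigma$. Since $\alpha\le\frac3{20}$, we have $\sqrt2\,\eta\alpha\sigma\le\frac9{16}\eta\sqrt\alpha\,\sigma\le\frac3{40}\gamma R_t$. The induction for $Px^t$ and $w^t$ in Lemma~\ref{lem:consensus} still closes, because $1-\frac3{40}\gamma\le q$. Furthermore $\|\bar\nu^{t+1}\|\le\frac14\sigma_t/\sqrt N$ and $2\alpha\sigma\le\frac12\sigma_t$. Thus $\|p^t\|\le\frac34\sigma_t/\sqrt N+2LR_t+4\sqrt\delta R_t/\eta$, and the same weights give the final bound in \eqref{eq:p}.

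\paragraph{Radii averaged over the whole run.}
With the deterministic radii $\tau_i=\sqrt{\E S_i/\delta_i}$, the assumptions do not imply a consensus bound that tends to zero. Take two regular workers with $W_{12}=\frac12$ and small $\delta_1=\delta_2>0$, and let the attackers return each worker's own vector. Let $f_1(a,b)=f_2(a,b)=b^2/2$ and $x^0=(0,1)$. Put noise only in the first coordinate, equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise. Then $\sigma=1$ and $\zeta=0$.

Fix an even $T$ and the tuned step $\eta=\Theta(T^{-1/2})$, and let $\rho\to0$. Every gossip step outputs convex combinations of $y_1^t$ and $y_2^t$, so all second moments, and hence all radii, stay bounded. Gossip therefore moves each worker by a bounded total distance. With probability $(1+o(1))T\rho$, exactly one noise value is nonzero and it falls in rounds $1,\dots,T/2$. Through the momentum, it moves one worker by at least $\eta(1-\beta^{T/2})\rho^{-1/2}$ by time $T$. Thus
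\[
\liminf_{\rho\to0}\|Px^T\|^2\ge\tfrac14T\eta^2(1-\beta^{T/2})^2,
\]
which stays bounded away from zero as $T\to\infty$.

\paragraph{The cost of a noisy initial momentum.}
Take one worker, no attackers, $f(x)=x^2/2$, noise $\pm1$ and $m^0=g^0$. Let $K=T+1$ be large, $r_0=f(x^0)=K^{-1/2}$, and $\eta\le\frac1{20}$ arbitrary. By linearity,
\[
x^t=b_tx^0-c_t\xi^0-\alpha\sum_{j=1}^{t-1}c_{t-j}\xi^j,\qquad
c_0=0,\quad c_{t+1}=c_t+\eta\Big(\beta^t-\alpha\sum_{j=1}^t\beta^{t-j}c_j\Big),
\]
where $b_t$ is the noiseless trajectory from $1$. The summands of $x^t$ are orthogonal. For $t\le k:=\lfloor1/(8\eta)\rfloor$, induction gives $1-\eta t\le b_t\le1$ and $\eta t/2\le c_t\le\eta t$. If $2k\ge K$, the first summand makes the time average of $\E|x^t|^2$ at least $\Omega(r_0)$. Otherwise, since $\sum_{t\le k}c_t^2=\Omega(1/\eta)$, the other summands make it $\Omega(\frac1{\eta K}+\eta)$. In both cases it is $\Omega(K^{-1/2})$. Deleting $\theta\sigma^2$ from $u$ would turn \eqref{eq:rate} into the false bound $\cO(K^{-3/4})$.

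\paragraph{A smaller neighborhood for positive semidefinite mixing.}
If in addition $\Wt\succeq0$ in Theorem~\ref{thm:main}, then \eqref{eq:main} holds with $\gamma\delta$ in place of $\delta$. The neighborhood becomes $\cO(\delta\zeta^2/\gamma)$. To see this we keep the Dirichlet form, as \citet{gaucher2025} do for one gossip step. Let $D_t^2=\frac1{2N}\sum_i\E S_i$ in round $t$, which is the quadratic form of $I-\Wt$ at $y^t$. The spectral theorem and \eqref{eq:Z} give
\[
\|P\Wt y^t\|^2\le\|Py^t\|^2-D_t^2,\qquad \gamma\|Py^t\|^2\le D_t^2,\qquad \|e^t\|^2\le\tfrac{25}8\delta D_t^2\le\tfrac{\gamma^2}{32}D_t^2 .
\]
It follows that $2\|Py^t\|\|e^t\|+\|e^t\|^2\le\frac12D_t^2$. Together with \eqref{eq:y}, this yields
\[
\|Px^{t+1}\|^2+\tfrac12D_t^2\le\|Py^t\|^2\le\|Px^t\|^2+2\gamma R_t^2 .
\]
Summing gives $\sum_tD_t^2\le4\gamma\sum_tR_t^2$, and so $\sum_t\|e^t\|^2\le16\gamma\delta\sum_tR_t^2$. Use this in place of $\|e^t\|^2\le16\delta R_t^2$ when summing \eqref{eq:p}.

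\end{document}
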